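# The Approximation Threshold of Dynamic Facility Location under Cumulative Demand with Constant Spawning Demands and Identical Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** When unserved demand accumulates, a provider of mobile facilities must decide both which customers to visit and how long to let them wait. Almeida Silva, Carvalho and Jena proved that, with one facility and identical rewards, a backward greedy heuristic earns half of the optimal profit. We determine how far this guarantee can be improved when rewards are identical, opening is free, and each customer generates demand at a constant rate. The worst-case ratio of the heuristic is exactly $\beta\approx0.6648$, a constant defined by an explicit equation. For every fixed number of facilities, no polynomial-time algorithm guarantees a larger constant unless P = NP. The best guarantee previously available for this case was $1-1/e\approx0.6321$. Under the same assumptions, we show that the forward greedy heuristic has worst-case ratio exactly $\varphi\approx0.5989$. For a single facility, we also find the worst ratio between the optimum and the relaxation bound of both known formulations: $\beta$ for the double-index formulation and $(1+e^{-2})/2$ for the single-index formulation.

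**Keywords:** Facility Location; Cumulative Customer Demand; Hardness of Approximation; Integrality Gap.

## 1 Introduction

Multi-period location models describe providers that move a few facilities among many sites, such as mobile clinics or temporary stores. Customers of these services often keep their demand until an acceptable facility opens. A late visit then collects more than an early one, so the best locations compete for the last periods of the planning horizon.

Almeida Silva et al. (2026) model this situation as the *Dynamic Facility Location Problem under Cumulative Customer Demand* (DFLP-CCD). They give a Double-Index Formulation (DIF), a weaker Single-Index Formulation (SIF), and several heuristics. Their Backward Greedy Heuristic (BGH) earns at least half of the optimum for one facility and identical rewards. Its experimental performance leads them to suggest that a better guarantee may hold. They give no guarantee for their Forward Greedy Heuristic (FGH).

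If customers may generate demand in arbitrary periods, the ratio $1/2$ is tight. The examples that show this rely on different customers being active at different times. We study *constant* spawning demands, the pattern used in half of the benchmark of Almeida Silva et al., and we allow the rate to differ between customers. Assuming also identical rewards and no opening costs, we make the following contributions:

1. We prove that the worst-case ratio of the BGH is exactly $\beta\approx0.6648$, for any number of facilities.
2. We prove that, for every fixed number of facilities, guaranteeing any constant above $\beta$ is NP-hard. We also show that the BGH remains optimal, asymptotically in the length of the horizon, when all customers follow a common positive piecewise linear seasonal profile.
3. We prove that the worst-case ratio of the FGH is exactly $\varphi\approx0.5989$. For a single facility, we determine the worst-case integrality gaps of the DIF and the SIF.

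Section 2 reviews earlier guarantees, and Section 3 defines the problem. Section 4 establishes the approximation threshold. Section 5 treats the myopic heuristics and the formulations, and Section 6 concludes. The proofs of the theorems are in the appendices.

## 2 Literature Review

We discuss guarantees that apply to the DFLP-CCD in Section 2.1, and the origin of our techniques in Section 2.2.

### 2.1 Approximation Guarantees

With identical rewards, profit is a monotone submodular function of the chosen pairs of location and period. Both greedy heuristics fill one period at a time, so the guarantee $1/2$ of Fisher et al. (1978) applies to both.

Read backwards in time, the single-facility problem is a product ranking problem. Demand that appears $k$ periods from the end acts as a user who inspects $k$ products. Asadpour et al. (2020) give a $(1-1/e)$-approximation for such problems and observe that it is best possible. They also give an example on which greedy ranking achieves only $1/2$. Ferreira et al. (2022) obtain $1-1/e$ when patience is independent of preferences, a condition that includes constant demand. In our setting, this ratio also follows by applying the bound of Nemhauser et al. (1978) to each prefix of the greedy sequence.

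The hardness result of Asadpour et al. gives every user the same patience, which amounts to placing all demand in one period. The single-facility reductions of Almeida Silva et al. also place all demand in one period. Neither settles the constant case, for which we know of no earlier guarantee above $1-1/e$.

### 2.2 Cumulative Covering Objectives

The closest work in technique is that of Feige et al. (2004). They prove that greedy is a 4-approximation for min-sum set cover, and that this factor is optimal unless P = NP. They minimize total waiting time without a deadline, whereas we maximize collected demand before a deadline, so their ratio does not transfer. We use their form of the coverage hardness theorem of Feige (1998), and we borrow their idea of combining differently weighted copies of one hard instance.

Our guarantees combine the standard greedy inequalities with suitable multipliers, in the manner of factor-revealing programs (Jain et al., 2003). Goemans and Unda (2017) study a similar time-summed objective for incremental matching and flow problems. The new ingredients here are the optimal multipliers, the demand distributions that match them, and the arguments that make the constants valid for every finite horizon.

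## 3 Mathematical Models

### 3.1 Problem Definition

Let $\mathcal I$ be the set of locations, $\mathcal J$ the set of customers, and $1,\dots,T$ the periods. Customer $j$ accepts the locations in a set $C_j\subseteq\mathcal I$, ranks them, and generates a *spawning demand* $d_j^t\ge0$ at the start of period $t$. A *policy* opens a set $Y_t$ of at most $h$ locations in each period. If $Y_t$ meets $C_j$, the customer spends all accumulated demand at the preferred open location $i$, which earns $r_i$ per unit.

**Definition 1 (Stationary instance).** An instance is *stationary* if $d_j^t=d_j$ for all $j$ and $t$, all rewards are equal, and there are no opening costs. We scale the common reward to 1.

Let $\operatorname{cov}(S)$ be the sum of $d_j$ over the customers with $C_j\cap S\ne\emptyset$. The *coverage curve* of a policy is
$$v_k=\operatorname{cov}(Y_{T-k+1}\cup\dots\cup Y_T),\qquad k=1,\dots,T.$$
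Demand is collected exactly when an acceptable location opens in its spawning period or later. The profit on a stationary instance is therefore
$$z=\sum_{k=1}^T v_k. \tag{1}$$
We write $z^\star$ for the optimal profit and assume $z^\star>0$.

### 3.2 Greedy Heuristics

The BGH fixes $Y_T,Y_{T-1},\dots,Y_1$ in this order, each time maximizing profit with the earlier periods left empty. By (1), each set maximizes the increase in coverage. The FGH fixes $Y_1,\dots,Y_T$ in this order, each time collecting as much accumulated demand as possible. Both run in polynomial time when $h$ is fixed. We denote their profits by $z^B$ and $z^F$. All our results hold for every tie-breaking rule.

### 3.3 Continuous Relaxations

We recall the relaxations of the two formulations for stationary instances. Both have opening variables $y_i^t\in[0,1]$ with $\sum_i y_i^t\le h$. Both also have assignment quantities $x_{ij}^t\ge0$, which vanish for $i\notin C_j$ and satisfy
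$$x_{ij}^t\le y_i^t\le\sum_k x_{kj}^t,\qquad y_i^t+\sum_{k:\ j\text{ prefers }i\text{ to }k}x_{kj}^t\le1\qquad(i\in C_j). \tag{2}$$

In the DIF, each customer sends one unit of flow forward in time from node $0$ to node $T+1$. The flow $x_{ij}^{\ell t}$ represents a capture at location $i$ in period $t$ after a last capture in period $\ell$, and $x_{ij}^t=\sum_{\ell<t}x_{ij}^{\ell t}$. This arc earns $(t-\ell)d_j$ if $t\le T$, and nothing otherwise.

The linearized SIF maximizes the sum of the captured amounts $w_{ij}^t\ge0$. Writing $b_j^t=td_j-\sum_{s<t}\sum_i w_{ij}^s$ for the accumulated demand, it requires
$$\sum_i w_{ij}^t\le b_j^t,\qquad w_{ij}^t\le td_jx_{ij}^t,\qquad |w_{ij}^t-b_j^t|\le td_j(1-x_{ij}^t). \tag{3}$$
Here $td_j$ is the big-$M$ value used by Almeida Silva et al. We denote the two relaxation values by $z^{DIF}$ and $z^{SIF}$.

## 4 Computational Complexity

We give the threshold for stationary instances in Section 4.1, and examine the assumptions in Section 4.2.

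### 4.1 Stationary Instances

Let $\theta\in(\pi/3,\pi/2)$ solve
$$(1-4\cos^2\theta)\,e^{(\pi-\theta)\cot\theta}=2\cos\theta, \tag{4}$$
and define
$$\beta=4\cos^2\theta\approx0.6648.$$
A root exists because the left side of (4) is smaller than the right side at $\pi/3$ and larger at $\pi/2$. Our proofs apply to any root, so the next theorem also shows that the root is unique.

**Theorem 1.** *Every stationary instance satisfies $z^B\ge\beta z^\star$. For every $h\ge1$, the infimum of $z^B/z^\star$ over stationary instances with $h$ facilities is exactly $\beta$.*

**Proof.** See Appendices B and D.

The heuristic can be as bad as $1-1/e$ on a single term of (1), but it cannot be that bad on all terms at once. The worst compromise consists of many separate markets whose demand densities follow one particular curve. That curve solves a second-order linear differential equation with complex characteristic roots, which explains the trigonometric form of (4).

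The same distribution of demand limits every efficient algorithm.

**Theorem 2.** *For every fixed $h\ge1$ and $\varepsilon>0$, it is NP-hard to find a policy of profit at least $(\beta+\varepsilon)z^\star$ on stationary instances with $h$ facilities.*

**Proof.** See Appendix C.

The approximation factor 2 thus improves to $1/\beta\approx1.5043$ on stationary instances, and no further unless P = NP.

The guarantee in Theorem 1 uses only monotonicity and submodularity. Hence $\beta$ is also the exact ratio of the classical greedy ordering for maximizing $\sum_{k\le T}f(\{i_1,\dots,i_k\})$, where $f$ is any monotone submodular function with $f(\emptyset)=0$.

### 4.2 Problem Extensions

**Seasonal demand.** Let $\sigma:[0,1]\to(0,\infty)$ be continuous and piecewise linear, with rational breakpoints and values. Consider instances with identical rewards, no opening costs, and $d_j^t=d_j\,\sigma(t/T)$. For fixed $h$, let $\beta_\sigma$ be the limit inferior, as $T\to\infty$, of the worst-case ratio of the BGH on such instances with horizon $T$.

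**Theorem 3.** *Fix $h$, $\sigma$ and $\varepsilon>0$. On these instances, the ratio $\beta_\sigma-\varepsilon$ is achievable in polynomial time, and achieving $\beta_\sigma+\varepsilon$ is NP-hard.*

**Proof.** See Appendix C.

**Customer-specific timing.** Without a common profile, both heuristics fall to $1/2$. In the next two examples, $h=1$ and each customer accepts only a location of its own.

The example for the BGH is that of Asadpour et al. (2020). Take $T=2$, one customer who spawns $1+\varepsilon$ in period 1, and one who spawns $1$ in period 2. The BGH earns $1+\varepsilon$, while the optimum is $2+\varepsilon$.

For the FGH, take one customer who spawns $1+\varepsilon$ in every period, and $T-1$ customers who spawn $1$ in period 1 only. The FGH always visits the first customer and earns $(1+\varepsilon)T$. The optimum is larger by $T-1$.

**Different rewards.** Even a small difference in rewards can destroy the guarantee of the BGH. Let $h=1$, $r_0=1+\eta$ and $r_1=\dots=r_T=1$. Customer $0$ accepts every location and has constant demand $2/\eta$. Each customer $i\in\{1,\dots,T\}$ accepts only location $i$ and has constant demand 1.

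The BGH opens location $0$ in period $T$. Opening another location in an earlier period $t$ would gain $t$ and lose $2t$, so the BGH never does so. It earns $(2+2/\eta)T$, whereas the optimum is at least $T(T+1)/2$.

## 5 Worst-Case Performance of Other Methods

### 5.1 Myopic Heuristics

Let $X\approx1.6698$ be the unique positive solution of
$$\sum_{k\ge2}\frac{(k-1)X^k}{(k!)^2}=1, \tag{5}$$
and let $\varphi=1/X\approx0.5989$.

**Theorem 4.** *Every stationary instance satisfies $z^F\ge\varphi z^\star$. For every $h\ge1$, the infimum of $z^F/z^\star$ over stationary instances with $h$ facilities is exactly $\varphi$.*

**Proof.** See Appendix E.

Almeida Silva et al. also consider a heuristic that ignores accumulation and opens a set of maximum coverage $g$ in every period. It earns at least $Tg$, while (1) gives $z^\star\le gT(T+1)/2$. The resulting ratio $2/(T+1)$ is approached by $hT$ customers with private locations and distinct but nearly equal demands.

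### 5.2 Formulation Comparison

Almeida Silva et al. show that the DIF has a tighter relaxation than the SIF. The next theorem measures both relaxations exactly.

**Theorem 5.** *Over stationary instances with $h=1$,*
$$\inf\frac{z^\star}{z^{DIF}}=\beta\qquad\text{and}\qquad\inf\frac{z^\star}{z^{SIF}}=\frac{1+e^{-2}}2\approx0.5677.$$
*Both statements remain true with $z^B$ in place of $z^\star$.*

**Proof.** See Appendix F.

### 5.3 Managerial Insights

On stationary instances, the largest possible loss is about 33.5% when planning backwards and about 40.1% when planning forwards. It approaches 100% when accumulation is ignored. The experiments of Almeida Silva et al. rank the three heuristics in the same order. The guarantees for general demand do not separate the first two.

The example with different rewards suggests a safeguard. Running the BGH with all rewards set to 1 collects a fraction $\beta$ of the largest collectable demand. Under constant demand and without opening costs, this policy earns at least $\beta(r_{\min}/r_{\max})z^\star$. A provider can compute it alongside the usual BGH policy and keep the better one.

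## 6 Conclusion

For constant spawning demands, identical rewards and a fixed number of facilities, the backward greedy heuristic has the best constant guarantee of any polynomial-time algorithm, unless P = NP. With one facility, the same constant is the worst-case ratio of the double-index relaxation. The forward heuristic and the single-index relaxation are strictly worse, by amounts that we have determined exactly.

Our tight instances use very large consideration sets. We leave open the threshold for stationary instances in which each customer accepts only a few locations.

## References

Almeida Silva, W., Carvalho, M., and Jena, S. D. (2026). Dynamic facility location under cumulative customer demand. *Transportation Science*. doi:10.1287/trsc.2025.0104. Preprint first posted in May 2024.

Asadpour, A., Niazadeh, R., Saberi, A., and Shameli, A. (2020). Sequential submodular maximization and applications to ranking an assortment of products. arXiv:2002.09458.

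Feige, U. (1998). A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652.

Feige, U., Lovász, L., and Tetali, P. (2004). Approximating min sum set cover. *Algorithmica*, 40(4):219–234.

Ferreira, K. J., Parthasarathy, S., and Sekar, S. (2022). Learning to rank an assortment of products. *Management Science*, 68(3):1828–1848.

Fisher, M. L., Nemhauser, G. L., and Wolsey, L. A. (1978). An analysis of approximations for maximizing submodular set functions II. *Mathematical Programming Study*, 8:73–87.

Goemans, M. X. and Unda, F. (2017). Approximating incremental combinatorial optimization problems. In *Proceedings of APPROX/RANDOM 2017*.

Jain, K., Mahdian, M., Markakis, E., Saberi, A., and Vazirani, V. V. (2003). Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP. *Journal of the ACM*, 50(6):795–824.

Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. (1978). An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14:265–294.

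## Appendix A. Coverage Curves

In continuous time, the greedy rule relates an optimal coverage curve $F$ to a greedy curve $G$ by
$$F(a)\le G(s)+aG'(s)\qquad(a,s\in[0,1]). \tag{6}$$
Integrals without limits are over $[0,1]$.

**Definition 2 (Admissible pair).** A pair of continuous nondecreasing functions $F,G:[0,1]\to\mathbb R_+$ is *admissible* if $F$ is concave, $F(0)=0$, $G$ is piecewise $C^1$, and (6) holds wherever $G'$ exists.

**Lemma 1.**

*(i) If $F$ is continuous, $G$ is $C^1$, $G(0)\ge0$ and (6) holds, then $\int G\ge\beta\int F$.*

*(ii) Some admissible pair with $F$ strictly increasing satisfies $\int G=\beta\int F$.*

**Proof.** Put $\omega=\frac12\tan\theta$ and $x_1=(\pi-\theta)/\omega$. On $[0,x_1]$, define
$$\alpha(x)=\frac{1-\beta}{\beta\omega}\,e^{x/2}\sin\omega x,\qquad \tau(x)=\int_0^x\alpha(\xi)\,d\xi.$$
Since $\omega^2+\frac14=1/\beta$, we have
$$\beta\alpha''=\beta\alpha'-\alpha,\qquad\alpha(0)=0,\qquad\beta\alpha'(0)=1-\beta. \tag{7}$$
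The derivative $\alpha'$ is a positive multiple of $e^{x/2}\sin(\omega x+\theta)$. It is therefore positive on $[0,x_1)$ and zero at $x_1$. Equation (4) says that $\alpha(x_1)=1$, and integrating (7) then gives $\tau(x_1)=1$. Hence $\alpha$ and $\tau$ are increasing bijections from $[0,x_1]$ to $[0,1]$.

*(i)* By (7) and $\tau'=\alpha$,
$$\beta\alpha'\,[G(\tau)+\alpha G'(\tau)]=\tau'G(\tau)+\big(\beta\alpha'G(\tau)\big)'.$$
Apply (6) at $(a,s)=(\alpha(x),\tau(x))$, multiply by $\beta\alpha'(x)$, and integrate over $[0,x_1]$. This yields
$$\beta\int F\le\int G-(1-\beta)G(0). \tag{8}$$

*(ii)* Define
$$F(\alpha(x))=\int_0^xe^{-\xi}\alpha'(\xi)\,d\xi,\qquad G(\tau(x))=\int_0^xe^{-\xi}\alpha(\xi)\,d\xi.$$
Then $F'(\alpha(x))=G'(\tau(x))=e^{-x}$, so $F$ is strictly increasing and concave. Integration by parts gives $F(\alpha(x))=G(\tau(x))+\alpha(x)e^{-x}$. The right side of (6) at $s=\tau(x)$ is thus the tangent line to $F$ at $\alpha(x)$.

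It follows that (6) holds everywhere, with equality at the points used in part (i). Since $G(0)=0$, (8) becomes $\beta\int F=\int G$. $\square$

Our hard instances consist of $n$ separate *markets*. Given $F$, market $c$ has total spawning demand
$$\delta_c=F(c/n)-F((c-1)/n),\qquad c=1,\dots,n.$$
These numbers are nonincreasing when $F$ is concave.

**Lemma 2.** *Let $(F,G)$ be admissible. If $\ell_1,\dots,\ell_n\ge0$ have mean at most $s\le1$, then $\sum_c\delta_c(1-e^{-\ell_c})\le G(s)$.*

**Proof.** Sorting so that $\ell_1\ge\dots\ge\ell_n$ can only increase the left side. For $\lambda\in[0,\ell_1]$, let $\ell_c(\lambda)=(\ell_c-\ell_1+\lambda)^+$. Let $s(\lambda)$ be the mean of these numbers, and let
$$W(\lambda)=\sum_c\delta_c\big(1-e^{-\ell_c(\lambda)}\big).$$
On an interval where exactly the first $m\ge1$ numbers are positive, we have $s'=m/n$ and $W'=F(m/n)-W$.

By (6), the function $D(\lambda)=G(s(\lambda))-W(\lambda)$ therefore satisfies $D'\ge-D$ except at finitely many points. So $e^\lambda D(\lambda)$ is nondecreasing. Since $D(0)\ge0$, we obtain $W(\ell_1)\le G(s(\ell_1))\le G(s)$. $\square$

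## Appendix B. The Guarantee in Theorem 1

Let $G_u$ be the coverage of the first $u$ sets chosen by the BGH, with $G_0=0$, and let $\Delta_u=G_u-G_{u-1}$. Then $z^B=\sum_{u=1}^TG_u$. Submodularity and the greedy rule give $\Delta_1\ge\dots\ge\Delta_T\ge0$. For $a\ge0$, define
$$\Phi(a)=\min_{1\le u\le T}\,(G_{u-1}+a\Delta_u).$$
Any set of at most $h$ locations adds at most $\Delta_u$ to the first $u-1$ greedy sets. Hence every policy has $v_k\le\Phi(k)$, and it suffices to prove
$$z^B\ge\beta\sum_{k=1}^T\Phi(k). \tag{9}$$

**First Step.** We construct a continuous pair satisfying (6). Put $\Delta_{T+1}=\Delta_T$ and $G_{T+1}=G_T+\Delta_T$. Let $G$ be the piecewise linear interpolation of $G_0,\dots,G_{T+1}$, which is concave. The inequality
$$\Phi(a)\le G(s)+a\,[G(s+1)-G(s)]$$
holds for $s=0,\dots,T$. Its right side is linear in $s$ between consecutive integers, so it holds for all $s\in[0,T]$.

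Let $H(s)=\int_s^{s+1}G$. Then $H'(s)=G(s+1)-G(s)$, and concavity gives $H(s)\ge G(s)+\frac12H'(s)$. Consequently,
$$\Phi(a+\tfrac12)\le H(s)+aH'(s)\qquad(a,s\in[0,T]).$$
Rescaling both variables by $T$ and applying Lemma 1(i), we obtain
$$\int_0^TH\ge\beta\int_{1/2}^{T+1/2}\Phi. \tag{10}$$

**Second Step.** We compare these integrals with the sums in (9). Direct integration gives
$$\int_{u-1}^uH=\int_{-1}^1(1-|\xi|)\,G(u+\xi)\,d\xi=G_u-\frac{\Delta_u-\Delta_{u+1}}6.$$
The left side of (10) is therefore $z^B-(\Delta_1-\Delta_T)/6$.

The function $\Phi$ is concave, so $\Phi(k)-\int_{k-1/2}^{k+1/2}\Phi$ is at most one eighth of the decrease in its slope across that interval. All slopes of $\Phi$ lie in $[\Delta_T,\Delta_1]$. Summing over $k$ and using (10),
$$z^B\ge\beta\sum_{k=1}^T\Phi(k)+\Big(\frac16-\frac\beta8\Big)(\Delta_1-\Delta_T).$$
The last term is nonnegative, which proves (9). $\square$

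## Appendix C. Complexity Proofs

We use the following result of Feige et al. (2004), which builds on Feige (1998).

> **Coverage hardness.** For all constants $c_0,\eta>0$, given a set system and an integer $K$, it is NP-hard to distinguish between two cases.
>
> **Yes:** some $K$ sets cover all elements.
>
> **No:** for every $m\le c_0K$, any $m$ sets cover at most a fraction $1-(1-1/K)^m+\eta$ of the elements.

We may assume that $K$ exceeds any given constant, because inputs with bounded $K$ can be decided by enumeration.

**Lemma 3.** *Fix an admissible pair $(F,G)$, an integer $h\ge1$ and $\eta>0$. For stationary instances with $h$ facilities and $T\ge1/\eta$, it is NP-hard to distinguish between the following cases:*

*(a) some policy has $v_k\ge F(k/T)-\eta$ for all $k$;*

*(b) every policy has $v_k\le G(k/T)+\eta$ for all $k$.*

**Proof.**

**Reduction.** Choose a multiple $n$ of $h$ with $F(1/n)\le\eta/2$. Apply coverage hardness with $c_0=n$, a sufficiently small error, and $K$ sufficiently large. Take $n$ disjoint copies of the set system, with sets as locations and elements as customers. Divide the spawning demand $\delta_c$ equally among the customers of copy $c$, and set $T=nK/h$.

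**Yes Case.** List the $K$ covering sets of copy 1, then those of copy 2, and so on. Open them $h$ at a time in periods $T,T-1,\dots,1$. The last $k$ periods fully cover the first $\lfloor nk/T\rfloor$ copies. By concavity,
$$v_k\ge F(\lfloor nk/T\rfloor/n)\ge F(k/T)-\eta/2.$$

**No Case.** Suppose that the last $k$ periods of a policy use $K\ell_c$ locations of copy $c$. The mean of the $\ell_c$ is at most $k/T$, and each $\ell_c$ is at most $n$. As $K\to\infty$, $(1-1/K)^{K\ell}$ tends to $e^{-\ell}$ uniformly on $[0,n]$. By the choice of parameters and Lemma 2,
$$v_k\le\sum_c\delta_c(1-e^{-\ell_c})+\eta/2\le G(k/T)+\eta/2.$$

Finally, replace the $n$ constants $\delta_c$ by nonnegative rationals with total error at most $\eta/2$. $\square$

**Proof of Theorem 2.** Apply Lemma 3 to the pair from Lemma 1(ii). By (1) and monotonicity, case (a) gives $z^\star/T\ge\int F-\eta$. Case (b) gives
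$$z^\star/T\le\beta\int F+\eta+G(1)/T.$$
For small $\eta$, an algorithm with ratio $\beta+\varepsilon$ would distinguish the two cases. $\square$

**Proof of Theorem 3.** The ratio $\beta_\sigma-\varepsilon$ is obtained by the BGH when $T$ exceeds a suitable constant, and by enumeration otherwise.

For hardness, note that profit is now $\sum_k\sigma((T-k+1)/T)\,v_k$, and that the BGH still maximizes the increase in coverage. For $H:[0,1]\to[0,1]$ nondecreasing, write $\langle H\rangle=\int\sigma(1-s)H(s)\,ds$. Since $\sigma$ is Lipschitz,
$$\frac1T\sum_{k=1}^T\sigma\Big(\frac{T-k+1}T\Big)H(k/T)=\langle H\rangle+O(1/T), \tag{11}$$
where the implied constant depends only on $\sigma$.

Fix an instance with a large horizon $T_0$ and $z^B/z^\star\le\beta_\sigma+\varepsilon/4$. In the notation of Appendix B, put $F_0(a)=\Phi(aT_0)$ and $H_0(s)=G(sT_0)$. The pair $(F_0,H_0)$ is admissible by the definition of $\Phi$. Scale demands so that $F_0(1)=1$. Then $H_0\le1$, and $F_0(a)\ge a$ gives $\langle F_0\rangle\ge\frac12\min\sigma$.

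Every policy has $v_k\le\Phi(k)$. By (11), we therefore have $\langle H_0\rangle/\langle F_0\rangle\le\beta_\sigma+\varepsilon/2$ when $T_0$ is large.

Apply Lemma 3 to this fixed pair, and give the resulting instances the profile $\sigma$. By (11), $z^\star/T$ is at least $\langle F_0\rangle-O(\eta)$ in case (a), and at most $\langle H_0\rangle+O(\eta)$ in case (b). Taking $\eta$ small completes the proof. $\square$

## Appendix D. Worst-Case Instances

One family of instances serves for both heuristics and for the DIF. Let $F$ be concave and strictly increasing on $[0,1]$, with $F(0)=0$. We allow a jump at $0$.

**Construction.** Choose a multiple $n$ of $h$, an integer $K>h+1$, and a multiple $N$ of $K$ with $N\ge nK+h$. Set
$$T=nK/h,\qquad p=1/(K-h).$$
Each market $c\in\{1,\dots,n\}$ has $K$ *planted* locations and $N$ *decoys*. It has one customer for each planted location $\kappa$ and each subset $A$ of its decoys. This customer accepts $\{\kappa\}\cup A$ and has spawning demand
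$$\frac{\delta_c}K\,p^{|A|}(1-p)^{N-|A|}.$$
Thus, for a customer of market $c$ drawn in proportion to demand, $\kappa$ is uniform and each decoy is accepted independently with probability $p$.

The *planted policy* opens the planted locations market by market, backwards from period $T$. As in Lemma 3, it has $v_k\ge F(\lfloor nk/T\rfloor/n)$. Its profit $z^P$ therefore satisfies
$$z^P/T\ge\int F-F(1)/n. \tag{12}$$

**Lemma 4.** *Neither the BGH nor the FGH ever opens a planted location.*

**Proof.** Suppose that only decoys have been chosen so far. The next set maximizes the sum of $d_jm_j$ over the customers it covers. For the BGH, $m_j$ indicates that $j$ is still uncovered. For the FGH, $m_j$ is the number of periods of demand that $j$ has accumulated. Within a market, $m_j$ depends only on which of the previously chosen decoys $j$ accepts.

Consider a set containing $r\ge1$ planted locations of market $c$. Let $U$ be the sum of $d_jm_j$ over the customers of this market missed by the decoys in the set. The customers with $A=\emptyset$ ensure that $U>0$.

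The planted locations leave $(1-r/K)U$ uncovered. By independence, $r$ unused decoys would leave $(1-p)^rU$ instead. Such decoys exist by the choice of $N$. Since $r\le h$,
$$(1-p)^r<\frac1{1+rp}=1-\frac r{K-h+r}\le1-\frac rK.$$
The set is therefore not a maximizer. $\square$

**Tightness in Theorem 1.** Take the pair $(F,G)$ from Lemma 1(ii). A set of $K\ell$ decoys covers a fraction $1-(1-p)^{K\ell}$ of its market. For fixed $n$, this tends to $1-e^{-\ell}$ as $K\to\infty$, uniformly for $\ell\le n$. By Lemma 2, every policy that uses only decoys satisfies
$$z/T\le\int G+o(1)=\beta\int F+o(1), \tag{13}$$
where the error does not depend on $N$. By Lemma 4, this applies to the BGH. Compare with (12), letting first $K\to\infty$ and then $n\to\infty$. $\square$

## Appendix E. Proof of Theorem 4

Let $B(x)=\sum_{k\ge0}x^k/(k!)^2$. This series satisfies $(xB')'=B$, and (5) says that $XB'(X)=B(X)$. In this appendix, define on $[0,X]$
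$$\tau(x)=B(x)/B(X),\qquad\alpha(x)=x\tau'(x),\qquad s_0=1/B(X).$$
Both functions are increasing, and
$$\alpha'=\tau,\qquad\alpha(0)=0,\qquad\tau(0)=\tau'(0)=s_0,\qquad\alpha(X)=\tau(X)=1. \tag{14}$$

### E.1 Guarantee

Let $g_t$ be the demand collected by the FGH in period $t$, and let $\Gamma_t=g_1+\dots+g_t$, with $\Gamma_0=0$. Let $v_k$ be the coverage curve of an optimal policy.

The customers counted in $v_k$ have spawned $tv_k$ units by period $t$. At least $tv_k-\Gamma_{t-1}$ of these units are still waiting when the FGH makes its choice. They are covered by $k$ feasible sets, each of which would collect at most $g_t$. Hence
$$tv_k\le\Gamma_t+(k-1)g_t. \tag{15}$$

Let $\check\Gamma$ be the lower convex envelope of the points $(t,\Gamma_t)$, $t=0,\dots,T$. Consider a maximal linear piece of $\check\Gamma$, with slope $\gamma\ge0$. Its line lies below all the points and passes through the two at its ends. So $g_t\le\gamma$ at each endpoint $t\ge1$.

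By (15), the inequality $tv_k\le\check\Gamma(t)+(k-1)\gamma$ holds at both endpoints, the case $t=0$ being trivial. It therefore holds along the whole piece.

Put $H(s)=\check\Gamma(sT)/T$ and $\hat F(a)=v_{\lceil aT\rceil}$ for $a\in(0,1]$. Since $\lceil aT\rceil-1\le aT$, we have shown that
$$s\hat F(a)\le H(s)+aH'(s)$$
for all but finitely many $s$. Using (14),
$$\frac{z^\star}T=\int_0^X\hat F(\alpha)\,\tau\,dx\le\int_0^X\big[H(\tau)+x\tau'H'(\tau)\big]\,dx=\Big[xH(\tau(x))\Big]_0^X=\frac{Xz^F}T.$$
Thus $z^F\ge\varphi z^\star$.

### E.2 Tightness

**First Step.** We choose the demand distribution $F$ and a function $L$ that predicts the largest backlog. Define
$$F(0)=0,\qquad F(\alpha(x))=\tau(x)\quad(0<x\le X),$$
$$L(s)=s_0\quad(0\le s\le s_0),\qquad L(\tau(x))=\tau'(x)\quad(0\le x\le X).$$

The ratio $\tau'/\tau$ is the average of $1/(k+1)$ under weights proportional to $x^k/(k!)^2$. For $x>0$, its derivative is $1/x$ times the covariance of $1/(k+1)$ and $k$, which is negative. So this ratio decreases strictly from 1. It equals both $F'(\alpha(x))$ and $L(\tau(x))/\tau(x)$.

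Hence $F$ is concave and strictly increasing, and $L(s)/s$ is strictly decreasing. The function $L$ is nondecreasing and Lipschitz. From $x\tau''+\tau'=\tau$, we obtain
$$\int F=\int_0^X\tau^2\,dx=\big[x\tau^2-\alpha^2\big]_0^X=X-1, \tag{16}$$
$$\int L=s_0^2+\int_0^X(\tau')^2\,dx=s_0^2+\big[\tau^2-x(\tau')^2\big]_0^X=1-\frac1X. \tag{17}$$

**Second Step.** We compute the predicted captures in the instance of Appendix D built from $F$. Let
$$o_c=n\delta_c,\qquad R_c(s)=(o_cs-L(s))^+,\qquad\bar R=\frac1n\sum_cR_c.$$
Each $R_c$ is nondecreasing, because $L(s)/s$ is decreasing. We claim that
$$\varepsilon_n:=\int|L-\bar R'|\to0\qquad\text{as }n\to\infty. \tag{18}$$

Let $m$ be the number of markets with $o_c>L(s)/s$. For almost every $s$,
$$\bar R'(s)=F(m/n)-(m/n)L'(s)\in[0,1].$$
If $0<s<s_0$, then $m=1$ for large $n$, because $o_1\ge ns_0$ and $o_c\le1$ for $c\ge2$. In this case, $\bar R'(s)\to s_0=L(s)$.

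If $s=\tau(x)$ with $x>0$, then $L(s)/s=F'(\alpha(x))$, so $m/n\to\alpha(x)$. In this case, $\bar R'(s)\to\tau-x\tau''=\tau'=L(s)$. Dominated convergence proves (18).

**Third Step.** We describe one period of the FGH. Fix $n$, and measure all demand in units of $T/n$. At the end of period $t$, put $s=t/T$ and define:

- $Z_c$, the demand captured so far from market $c$;
- $Q_c=o_cs-Z_c$, the backlog of market $c$;
- $M=\max_cQ_c$ and $\bar Z=\frac1n\sum_cZ_c$.

At the end of the horizon, $\bar Z=z^F/T$.

By Lemma 4, only decoys are opened. An unused decoy covers exactly a fraction $p$ of the backlog of its market. A previously used decoy covers at most this fraction, because acceptances are independent and accepting that decoy can only shorten a customer's wait. No backlog exceeds $o_1$, so at most $\zeta=hp\,o_1$ is captured from a market in one period. Note that $\zeta\to0$ as $K\to\infty$.

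If a market is served, its backlog before service is at least $M$. Otherwise, replacing one of its decoys by an unused decoy of a market that ends with backlog $M$ would collect more. Every served market thus ends the period with $Q_c\ge M-\zeta$.

Every backlog before service is also at most $M+\zeta$. Since $h/n=K/T$, the increase of $\bar Z$ in the period is at most
$$\frac{pK}T(M+\zeta). \tag{19}$$

**Fourth Step.** We show that the FGH captures little more than predicted. At the end of each period, let
$$V=\frac1n\sum_c(Z_c-R_c(s))^+,\qquad E=\frac1n\sum_c(R_c(s)-Z_c)^+=\frac1n\sum_c(Q_c-L(s))^+.$$
Then $V-E=\bar Z-\bar R(s)$. Consider the potential $\Psi=\max\{V-E,\ V-\zeta\}$, which is initially zero. There are two cases for a period.

Suppose that $E>\zeta$ at its end. Then $M>L(s)+\zeta$. Each served market has $Q_c>L(s)$, and so contributes nothing to $V$. The contributions of the other markets do not increase, because $R_c$ is nondecreasing. Since now $\Psi=V-\zeta$, the potential has not increased.

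Suppose instead that $E\le\zeta$. Then $M\le L(s)+n\zeta$ and $\Psi=\bar Z-\bar R(s)$. The previous potential was at least the previous value of $\bar Z-\bar R$. By (19), the potential increases by at most
$$\frac{pK}T\big(L(s)+(n+1)\zeta\big)-\int_{s-1/T}^s\bar R'\ \le\ \int_{s-1/T}^s|L-\bar R'|+o(1/T).$$
The error is uniform over the periods as $K\to\infty$, because $pK\to1$, $\zeta\to0$ and $L$ is Lipschitz.

Summing over all periods gives $z^F/T-\bar R(1)\le\varepsilon_n+o(1)$. Also, $\bar R(1)\le\int L+\varepsilon_n$. By (12), (16) and (17),
$$\limsup_{K\to\infty}\frac{z^F}{z^\star}\le\frac{1-1/X+2\varepsilon_n}{X-1-1/n}$$
for all large $n$. By (18), the right side tends to $1/X=\varphi$. $\square$

## Appendix F. Proof of Theorem 5

Let $h=1$, and keep the notation $G_u$, $\Delta_u$ and $\Phi$ of Appendix B. Since $z^B\le z^\star$, it suffices to prove the guarantees for $z^B$ and their tightness for $z^\star$.

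### F.1 Double-Index Formulation

**Guarantee.** The DIF objective equals $\sum_{s=1}^T\sum_jd_jq_j^s$, where
$$q_j^s=\sum_{\ell<s\le t\le T}\ \sum_ix_{ij}^{\ell t}\ \le\ \min\Big\{1,\ \sum_{t\ge s}\sum_{i\in C_j}y_i^t\Big\}.$$
The first bound follows from flow conservation, and the second from (2).

Fix $u$. Use the first bound for the customers covered by the first $u-1$ greedy locations, and the second for all others. Each location covers at most $\Delta_u$ of the remaining demand, so
$$\sum_jd_jq_j^s\le G_{u-1}+(T-s+1)\Delta_u.$$
Minimizing over $u$ and summing over $s$ gives $z^{DIF}\le\sum_k\Phi(k)$. By (9), $z^B\ge\beta z^{DIF}$.

**Tightness.** Take the instance used for Theorem 1 in Appendix D, and delete its planted locations. Every remaining policy satisfies (13).

In each of the $K$ periods that the planted policy devoted to market $c$, open every decoy of that market to the extent $1/N$. A customer of this market with decoy set $A$ selects $\min\{|A|,N/K\}$ of its decoys. For each selected decoy and each of the $K$ periods $t$, it sends flow $1/N$ along $0\to t\to T+1$. Any remaining flow goes directly from $0$ to $T+1$. This solution satisfies flow conservation and (2).

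Since $p>1/K$, the share of demand with $|A|\ge N/K$ tends to 1 as $N\to\infty$. The objective value therefore tends to $z^P$. Compare (12) with (13), letting $N$, then $K$, then $n$ tend to infinity.

### F.2 Single-Index Formulation

**Guarantee.** By (2) and (3), customer $j$ contributes at most
$$d_j\min\Big\{T,\ \sum_tt\sum_{i\in C_j}y_i^t\Big\}.$$
Splitting the customers as before gives, for every $u$,
$$z^{SIF}\le TG_{u-1}+\frac{T(T+1)}2\Delta_u.$$
With $\eta=2/(T+1)$, induction on $u$ yields $G_u\ge(1-(1-\eta)^u)\,z^{SIF}/T$. Since $1-\eta=(T-1)/(T+1)\le e^{-2/T}$,
$$\frac{z^B}{z^{SIF}}\ge\frac1T\sum_{u=1}^T\big(1-e^{-2u/T}\big)\ge\int_0^1(1-e^{-2s})\,ds=\frac{1+e^{-2}}2.$$

**Tightness.** Take $N$ locations, where $N$ is a multiple of $T+1$. Create one customer for each consideration set of size $\eta N$, with equal spawning demands that sum to 1. Set $y_i^t=1/N$, and for $i\in C_j$ set $x_{ij}^t=1/N$ and $w_{ij}^t=td_j/N$.

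The amount captured from customer $j$ through period $t$ is $d_j\,t(t+1)/(T+1)\le td_j$. Hence $\sum_iw_{ij}^t\le b_j^t\le td_j$, and (2) and (3) hold. The objective value is $T$.

As $N\to\infty$, the coverage of any $k$ distinct locations tends to $1-(1-\eta)^k$. By (1), $z^\star/T$ tends to $\frac1T\sum_{k=1}^T(1-(1-\eta)^k)$. As $T\to\infty$, this tends to $(1+e^{-2})/2$. $\square$
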